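# Stochastic Discrete Convex Minimization without $L^\natural$-convexity: A Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an arbitrary convex function over the grid $\{0,\dots,N\}^d$ when only noisy values at grid points are available. Zhang, Zheng and Lavaei gave polynomial algorithms for $L^\natural$-convex objectives. We determine what convexity alone allows. Let $L$ be the $\ell_\infty$-Lipschitz constant. For $\log d\ll N\le d^{o(1)}$, there is a sharp threshold at accuracy
$$\epsilon_\star=L\sqrt{(N/2)\log d}.$$
Slightly above it, a stochastic subgradient method succeeds with $d^{2+o(1)}(1+\sigma^2/\epsilon_\star^2)$ evaluations, where $\sigma$ is the noise level. Slightly below it, every randomized algorithm needs $\exp(d^{\Omega(1)})$ evaluations, even without noise. For general $N$, the best accuracy attainable at polynomial cost is $L\sqrt{\min\{N,d\}}$ up to logarithmic factors. The algorithm replaces the Lovász extension with the resolvent of an unstable birth–death chain. The lower bound hides a minimizer in a smoothed conditional value at risk.

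## 1 Introduction

Staffing levels, inventory positions and capacities are integers, and a simulator usually cannot be run at fractional values of them. Zhang et al. (2021) showed that such problems can be solved with polynomially many simulation runs when the expected cost is $L^\natural$-convex. In that case the Lovász extension turns differences of neighboring values into exact subgradients.

$L^\natural$-convexity is much stronger than convexity, since it also requires submodularity. Even $(x_1+x_2)^2$ fails it. The weakest natural assumption is *convex extensibility*: the objective is the restriction of some convex function to the grid. This class is usually set aside, because local optima need not be global and every function on $\{0,1\}^d$ belongs to it. Those facts rule out efficient exact minimization. They leave open how close to the optimum an efficient procedure can get on a larger grid. We answer this question.

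On the algorithmic side, we construct an approximate subgradient of any convex-extensible function from values at grid points. A single finite difference can misjudge a distant point by an amount of order $LN$. We average finite differences along a random walk that is repelled from the current iterate, and most of the error cancels. What remains is $(1+o(1))L\sqrt{(N/2)\log d}$. Stochastic subgradient descent attains this accuracy with a number of evaluations nearly quadratic in $d$, which linear objectives already require. A second algorithm attains accuracy $O(L\sqrt{d\log d})$ on arbitrarily large grids, at a cost polylogarithmic in $N$.

On the hardness side, we prove a lower bound with the same leading constant. It holds for randomized algorithms and exact evaluations. Table 1 collects the results. To our knowledge, the best polynomial guarantees previously available for this class come from treating rounding as adversarial oracle error, and they lose polynomial factors in $d$. For example, the method of Belloni et al. (2015) gives accuracy $O(Ld)$. Appendix A discusses related work.

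**Table 1.** Best accuracy attainable with $\mathrm{poly}(d,\log N,\sigma/L)$ evaluations. Here $d\to\infty$, and $N$ exceeds an absolute constant.

| Grid size | Best accuracy |
|---|---|
| $N\le\log d$ | $\Theta(LN)$, the order of the trivial bound |
| $\log d\ll N\le d^{o(1)}$ | $(1+o(1))\,L\sqrt{(N/2)\log d}$ |
| $\log d\le N\le d^{0.99}$ | $\Theta(L\sqrt{N\log d})$ |
| $N\ge d$ | $O(L\sqrt{d\log d})$, and not $o(L\sqrt{d/\log d})$ |

### 1.1 Notation

Logarithms are natural, and $\lambda:=\log(2ed)$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathrm{rd}(z)$ for a coordinatewise nearest integer point to $z$. The letters $c,C$ denote positive absolute constants that may change between lines. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

## 2 Problem Formulation

Let $\mathcal X:=\{0,\dots,N\}^d$ and consider
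$$f^*:=\min_{x\in\mathcal X}f(x),\qquad f(x):=\mathbb E[F(x,\xi_x)].\tag{1}$$
An evaluation at $x\in\mathcal X$ returns an independent copy of $F(x,\xi_x)$. A grid point is *interior* if all its coordinates lie in $\{1,\dots,N-1\}$.

**Assumption 1.** The function $f$ is the restriction of a convex function on $[0,N]^d$. We denote the largest such function by $\bar f$.

**Assumption 2.** Each $F(x,\xi_x)-f(x)$ is sub-Gaussian with a known parameter $\sigma^2\ge0$.

**Assumption 3.** For a known $L>0$, we have $|f(x)-f(y)|\le L\|x-y\|_\infty$ on $\mathcal X$.

This is the setting of the subgradient method of Zhang et al. (2021), with Assumption 1 in place of $L^\natural$-convexity. All three assumptions hold throughout.

**Definition 1.** An algorithm is $(\epsilon,\delta)$-PAC if its output $\hat x\in\mathcal X$ satisfies $\mathbb P[f(\hat x)-f^*>\epsilon]\le\delta$ on every model. The complexity $T(\epsilon,\delta)$ is the infimum, over such algorithms, of the worst-case expected number of evaluations.

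## 3 Resolvent Subgradient Algorithms

### 3.1 Approximate subgradients from grid values

For an interior point $x$ and $y\in[0,N]^d$, define the rates
$$\alpha_i^+:=\frac{x_i(N-y_i)}N,\qquad \alpha_i^-:=\frac{y_i(N-x_i)}N,$$
and the birth–death generator
$$A_yf(x):=\sum_{i=1}^d\Big(\alpha_i^+[f(x+e_i)-f(x)]+\alpha_i^-[f(x-e_i)-f(x)]\Big).$$
Since $\alpha_i^+-\alpha_i^-=x_i-y_i$, this chain drifts away from $y$.

**Lemma 1.** *For every interior $x$, the function $y\mapsto f(x)-A_yf(x)$ is an affine minorant of $\bar f$ on $[0,N]^d$. Its slope $g(x)$ has entries*
$$g_i(x)=\frac{x_i}N[f(x+e_i)-f(x)]+\frac{N-x_i}N[f(x)-f(x-e_i)].\tag{2}$$

A single minorant may lie far below $\bar f$. Algorithm 1 draws $x$ from a law $\mu_z$ under which the average minorant is nearly tight at a prescribed point $z$. It makes no evaluations.

**Algorithm 1** Sampling from $\mu_z$

1. Draw an exponential time $\rho$ with mean one.
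2. Run the continuous-time chain with generator $A_z$, starting at $X_0=\mathrm{rd}(z)$. Let $\tau$ be the first time it leaves the interior.
3. If $\rho<\tau$, return $X_\rho$. Otherwise restart.

**Theorem 1.** *Let $144\lambda\le b\le N/2$ and $z\in[b,N-b]^d$. Then $G(z):=\mathbb E_{x\sim\mu_z}[g(x)]$ satisfies*
$$\bar f(y)\ge\bar f(z)+\langle G(z),y-z\rangle-\Delta\qquad\forall y\in[0,N]^d,$$
*where*
$$\Delta:=L\big(1+3\sqrt{\lambda/b}\big)\big(\sqrt{N\lambda/2}+7\lambda\big).$$
*Algorithm 1 makes $O(dN)$ jumps in expectation.*

The chain moves away from $z$ at rate $e^t$, while the clock discounts it at rate $e^{-t}$. The discounted displacement is a martingale with variance at most about $N/4$ in each coordinate. The leading term of $\Delta$ is $L$ times the expected maximum of $d$ such variables.

### 3.2 Algorithm and complexity analysis

Computing (2) directly takes $2d+1$ evaluations. A small preliminary smoothing lets two evaluations estimate the entire vector. Given $0<\epsilon\le LN$, set
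$$\Lambda:=\log(8dN^2),\quad r:=\Big\lceil\Lambda+\frac{\epsilon}{8L}\Big\rceil,\quad n:=N-2r,\quad b:=\lceil N^{1/3}\lambda^{2/3}\rceil,\quad q:=e^{-\Lambda/r}.$$
Let $W$ have independent coordinates with $\mathbb P[W_i=k]\propto q^{|k|}$ for integers $|k|\le r$. Define
$$h(x):=\mathbb E f(x+r\mathbf 1+W),\qquad x\in\{0,\dots,n\}^d.$$
This function satisfies Assumptions 1 and 3 on its own grid. Finally, let
$$w(k):=q^{|k-1|-|k|}-1,\qquad \Gamma:=8\Lambda(L+\sigma/r),\qquad \mathcal Z:=[b,n-b]^d.$$

**Algorithm 2** Resolvent subgradient method

1. Set $T=\lceil C(dN\Gamma/\epsilon)^2\log(2/\delta)\rceil$ and $\eta=N/(\Gamma\sqrt T)$. Choose any $z^1\in\mathcal Z$.
2. For $t=1,\dots,T$:
   - Draw $x\sim\mu_{z^t}$ on the grid $\{0,\dots,n\}^d$, and draw $W$.
   - Let $D$ be an evaluation at $x+r\mathbf 1+W$ minus an evaluation at $x+r\mathbf 1$.
   - Set $\hat g^t_i=D\big[\frac{x_i}nw(W_i)-\frac{n-x_i}nw(-W_i)\big]$ for each $i$.
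   - Let $z^{t+1}$ be the Euclidean projection of $z^t-\eta\hat g^t$ onto $\mathcal Z$.
3. Return $\mathrm{rd}(\bar z)+r\mathbf 1$, where $\bar z=\frac1T\sum_{t\le T}z^t$.

If $N<C\lambda$, the algorithm instead returns an arbitrary grid point.

**Theorem 2.** *Let $\epsilon_0:=L\sqrt{N\lambda/2}+CLN^{1/3}\lambda^{2/3}$. For $0<\epsilon\le LN$ and $\delta\le1/2$, Algorithm 2 is $(\epsilon_0+\epsilon,\delta)$-PAC, and*
$$T(\epsilon_0+\epsilon,\delta)=O\left[d^2\Big(\frac{LN}\epsilon\Big)^2\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log^2(2dN)\log\frac1\delta\right].$$
*Each iteration takes $\mathrm{poly}(d,N)$ arithmetic operations in expectation.*

For example, suppose the target accuracy is a small fixed fraction $\gamma$ of the trivial bound $LN$. Once $N\ge C\gamma^{-2}\lambda$, every convex objective can be optimized at a cost nearly quadratic in $d$. The exponent two is optimal, because linear objectives on a cube require $\Omega(d^2\sigma^2/\epsilon^2)$ evaluations by the standard hypercube argument (see Shamir, 2013; Ito, 2019).

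*Remark 1.* Side constraints are allowed if $f$ can be simulated on the whole grid. Let $K\subseteq[0,N]^d$ be closed and convex, with every point within $\ell_\infty$-distance one of $K\cap\mathbb Z^d$. An integral budget on $\sum_ix_i$ is an example. Replace $\mathcal Z$ by $b\mathbf 1+\frac{n-2b}NK$, and output a nearest point of $K\cap\mathbb Z^d$, in $\ell_\infty$, to the preimage of $\bar z$. The proof applies with an additional error of at most $L(b+r+3)$, which its bounds absorb. Thus Theorem 2 also holds for minimization over $K\cap\mathbb Z^d$.

## 4 Algorithms for Large Grids

The accuracy in Theorem 2 deteriorates as $N$ grows. This deterioration can be stopped at $N\approx d$.

**Theorem 3.** *For every $N$,*
$$T\big(CL\sqrt{d\lambda},\delta\big)\le\mathrm{poly}\big(d,\log N,\sigma/L,\log(1/\delta)\big).$$

Better accuracy is available at subexponential cost.

**Theorem 4.** *For every integer $1\le M\le d$,*
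$$T\big(CL\sqrt{M\lambda},\delta\big)\le e^{Cd/M}\,\mathrm{poly}\big(d,N,\sigma/L,\log(1/\delta)\big).$$

Both results rest on one observation. Plain rounding approximates a convex function to within $O(L)$. If rounding is followed by a random number of random-walk steps, fewer than $M$, then the result is within $O(L\sqrt{\lambda/M})$ of a convex function. The smoothing raises the optimal value by only $O(L\sqrt{M\lambda})$. Methods for approximately convex functions then apply.

## 5 Lower Bounds

**Theorem 5.** *Let $0<\kappa\le1/10$ and $B\ge2$, and let $m$ be an integer with $25\le m\le N/2$. Put $s^2:=(1-\kappa)^3m/2$. If*
$$\epsilon<L\Big[s\big(\Phi^{-1}(1-1/B)-2\kappa\big)-12\log B\Big],$$
*then, even with exact evaluations,*
$$T(\epsilon,1/4)\ge\frac1{48}\exp\Big(\frac{\kappa^6d}{8mB}\Big)-\frac14.$$

Grid values determine a slope only up to the gap between forward and backward differences. We use this freedom to tilt tangent planes toward a hidden vertex, without changing the values an algorithm is likely to see. For the base function we choose, the tilt cancels the intercept of every tangent plane up to lower-order terms. This cancellation gives the sharp constant.

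**Corollary 1.** *If $CL\le\epsilon\le cLN$, then*
$$T(\epsilon,1/4)\ge c\exp\Big(c\,\frac{dL^2}{\epsilon^2}\,e^{-C\epsilon^2/(L^2N)}\Big)-1.$$

Suppose $CL\sqrt\lambda\le\epsilon\le L\sqrt N$, and that $N$ and $\sigma/L$ are polynomial in $d$. Then Theorem 4 and Corollary 1 determine $\log T$ up to a factor $O(\log d)$ and an additive $O(\log d)$. Combining Theorems 2 and 5 gives the main result.

**Corollary 2 (Sharp threshold).** *Let $d\to\infty$ with $N/\log d\to\infty$ and $N=d^{o(1)}$. Put $\epsilon_\star=L\sqrt{(N/2)\log d}$. For every fixed $a\in(0,1)$,*
$$T\big((1+a)\epsilon_\star,1/4\big)\le d^{2+o(1)}\Big(1+\frac{\sigma^2}{\epsilon_\star^2}\Big),\qquad T\big((1-a)\epsilon_\star,1/4\big)\ge\exp\big(d^{a-o(1)}\big).$$

## 6 Conclusions

Convexity alone supports efficient discrete optimization via simulation down to accuracy about $L\sqrt{\min\{N,d\}}$, and no further. Additional structure such as $L^\natural$-convexity is needed only below that level.

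We obtain the exact constant only for $\log d\ll N\le d^{o(1)}$, and a logarithmic gap remains when $N$ is close to $d$ or larger. Our results do not determine the optimal power of $d$ for $L^\natural$-convex functions at accuracies below the threshold.

## A Literature Review

Murota (2003) describes the hierarchy of discrete convex functions. The noisy minimization algorithms of Ito (2019) and Zhang et al. (2021) depend on submodularity through the Lovász extension. Algorithm 2 keeps their outline of subgradient steps followed by rounding, but obtains its subgradients differently.

Larson et al. (2019) study exact minimization of a convex function that can be evaluated only at integer points. Their secant underestimators are valid on particular cones, whereas the minorants in Lemma 1 are valid on the whole box. Exponential lower bounds for exact or high-accuracy integer convex minimization appear in Chirkov et al. (2018), Basu et al. (2023) and Kerger (2026). These works do not locate the accuracy at which the problem becomes tractable. Cheng et al. (2026) count sampled scenarios in stochastic integer optimization, rather than function evaluations.

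Convex minimization with adversarial oracle error is studied by Belloni et al. (2015), Singer and Vondrák (2015), and Risteski and Li (2016). Their lower bounds do not transfer directly, because our oracle must agree exactly with a convex function at every grid point. Theorem 3 uses the algorithm of Belloni et al. as a subroutine.

Several ingredients are borrowed. Lower surrogates built by averaging convexity inequalities appear in the kernel method of Bubeck et al. (2017). Estimating gradients through random perturbations follows Flaxman et al. (2005). The sampler in Theorem 4 is that of Lee et al. (2021), analyzed under a Poincaré inequality by Chen et al. (2022). Hiding a random sign vector by concentration is standard (Svitkina and Fleischer, 2011), and Bakhtiari et al. (2025) hide a distant minimizer beneath a curved convex function. Our base function uses the variational formula of Rockafellar and Uryasev (2000).

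## B Preliminaries

**Lemma 2.** *If $x$ is interior and $\|u-x\|_\infty\le1/2$, then $|\bar f(u)-f(x)|\le L/2$.*

*Proof.* By convexity, $\bar f\le f(x)+L$ on $x+[-1,1]^d$. Both $u$ and $2x-u$ are midpoints of $x$ and a point of this cube, so $\bar f\le f(x)+L/2$ at both. The lower bound follows from $2f(x)\le\bar f(u)+\bar f(2x-u)$. $\square$

We also use two published results. The first is a continuous-time form of Freedman's inequality.

**Lemma 3** (van de Geer, 1995). *Let $Y$ be a square-integrable martingale with $Y_0=0$, jumps of absolute value at most one, and predictable quadratic variation $\langle Y\rangle$. For $s,V>0$,*
$$\mathbb P[\exists t:\ |Y_t|\ge s,\ \langle Y\rangle_t\le V]\le2\exp\Big(-\frac{s^2}{2(V+s)}\Big).$$

**Lemma 4** (Belloni et al., 2015). *Let $h$ be convex and $L'$-Lipschitz on a cube $Q\subset\mathbb R^d$. Given values of a fixed function within $\eta$ of $h$ on $Q$, a randomized algorithm returns $z\in Q$ with $\mathbb Eh(z)\le\min_Qh+Cd\eta$. It uses $\mathrm{poly}(d,\log(2+L'\operatorname{diam}(Q)/\eta))$ queries.*

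## C Proofs in Section 3

### C.1 Proof of Lemma 1

Let $R:=\sum_i(\alpha_i^++\alpha_i^-)$. Since $\alpha_i^+-\alpha_i^-=x_i-y_i$,
$$(1+R)x=y+\sum_i\big[\alpha_i^+(x+e_i)+\alpha_i^-(x-e_i)\big].$$
The rates are nonnegative, so convexity gives
$$(1+R)f(x)\le\bar f(y)+\sum_i\big[\alpha_i^+f(x+e_i)+\alpha_i^-f(x-e_i)\big].$$
This is the inequality $f(x)-A_yf(x)\le\bar f(y)$. The rates are affine in $y$, and differentiating gives (2). $\square$

### C.2 Proof of Theorem 1

**Step 1: The resolvent identity.** The interior is finite and all rates there are positive, so $\tau<\infty$ almost surely. Put $p:=\mathbb Ee^{-\tau}$. For any function $\phi$,
$$\mathbb E_{\mu_z}\phi=\frac1{1-p}\,\mathbb E\int_0^\tau e^{-t}\phi(X_t)\,dt.$$
Dynkin's formula for $e^{-t}f(X_t)$ gives
$$\mathbb E\int_0^\tau e^{-t}(f-A_zf)(X_t)\,dt=f(X_0)-\mathbb E[e^{-\tau}f(X_\tau)].$$
Therefore
$$\mathbb E_{\mu_z}[f-A_zf]=f(X_0)-\frac{\mathbb E[e^{-\tau}(f(X_\tau)-f(X_0))]}{1-p}.\tag{3}$$

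**Step 2: The discounted displacement.** The drift of the chain at $x$ is $x-z$. Hence $Y_t:=e^{-(t\wedge\tau)}(X_{t\wedge\tau}-z)$ is a bounded martingale. Its jumps have size at most one, and $\|Y_0\|_\infty\le1/2$.

Let $v_i:=z_i(N-z_i)/N\le N/4$. The total jump rate of coordinate $i$ is
$$\alpha_i^++\alpha_i^-=2v_i+(x_i-z_i)(1-2z_i/N)\le2v_i+|x_i-z_i|.$$
Consequently,
$$\langle Y_i\rangle_t\le\int_0^t\big(2v_ie^{-2u}+e^{-u}|Y_{i,u}|\big)\,du.$$
Up to the first time that $|Y_{i,t}-Y_{i,0}|\ge s$, this is at most $v_i+s+1/2$. For $s\ge1$, Lemma 3 yields
$$\mathbb P\Big[\sup_t|Y_{i,t}-Y_{i,0}|>s\Big]\le2\exp\Big(-\frac{s^2}{2v_i+5s}\Big).$$
The right side is at most $2e^{-u}$ when $s=\sqrt{2v_iu}+5u$.

Let $U$ be the smallest nonnegative number such that $\sup_t|Y_{i,t}-Y_{i,0}|\le\sqrt{2v_iU}+5U$ for all $i$. Then $\mathbb P[U>u]\le2de^{-u}$ for $u\ge\log(2d)$, so $\mathbb EU\le\lambda$. By Jensen's inequality,
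$$\mathbb E\big[e^{-\tau}\|X_\tau-X_0\|_\infty\big]\le\mathbb E\|Y_\tau\|_\infty+\tfrac12\le\sqrt{N\lambda/2}+6\lambda.\tag{4}$$

**Step 3: The exit time.** At time $\tau$, some coordinate $i$ equals $0$ or $N$. For that coordinate,
$$|X_{i,\tau}-z_i|\ge\min\{z_i,N-z_i\}\ge\max\{b,v_i\}.$$
It follows that
$$e^{-\tau}=\frac{|Y_{i,\tau}|}{|X_{i,\tau}-z_i|}\le\sqrt{2U/b}+\frac{5U+1/2}b.$$
Since $b\ge144\lambda$, we get $p\le2\sqrt{\lambda/b}\le1/6$ and $(1-p)^{-1}\le1+3\sqrt{\lambda/b}$.

Substitute this bound and (4) into (3), and use $f(X_0)\ge\bar f(z)-L/2$ from Lemma 2. The result is $\mathbb E_{\mu_z}[f-A_zf]\ge\bar f(z)-\Delta$. Averaging Lemma 1 over $\mu_z$ proves the claimed inequality.

Each trial of Algorithm 1 succeeds with probability $1-p\ge5/6$. It runs for expected time at most one, at total jump rate at most $dN$. This gives the bound on the number of jumps. $\square$

### C.3 Proof of Theorem 2

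If $N<C\lambda$, a large enough constant in $\epsilon_0$ makes $\epsilon_0\ge LN$, and any output works. Otherwise $144\lambda\le b\le n/2$, so Theorem 1 applies to $h$. In this proof, $g$, $G$ and $\Delta$ refer to $h$, and $\bar h$ is its largest convex extension.

**Step 1: Bias.** Fix an interior point $x$ of the smaller grid and a coordinate $i$. For $|k|\le r+1$, let $\phi(k)$ be the expectation of $f(x+r\mathbf 1+W)-f(x+r\mathbf 1)$ with $W_i$ replaced by $k$. All these points lie in $\mathcal X$, and $|\phi(k)|\le L(r+1)$. With $Z_q:=\sum_{|k|\le r}q^{|k|}\ge1$,
$$\mathbb E[Dw(W_i)]=\frac1{Z_q}\sum_{k=-r}^r\phi(k)\big(q^{|k-1|}-q^{|k|}\big),$$
$$h(x+e_i)-h(x)=\frac1{Z_q}\Big[\sum_{k=-r+1}^{r+1}\phi(k)q^{|k-1|}-\sum_{k=-r}^r\phi(k)q^{|k|}\Big].$$
These expressions differ only in two boundary terms, of total size at most $2L(r+1)q^r\le L/(dN)$. By symmetry, the same bound relates $\mathbb E[Dw(-W_i)]$ to $h(x-e_i)-h(x)$. Writing $\mathbb E_t$ for expectation given the history before iteration $t$, we obtain
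$$\|\mathbb E_t\hat g^t-G(z^t)\|_\infty\le\frac L{dN}.\tag{5}$$

**Step 2: Tails.** Since $r\ge\Lambda$, we have $|w(k)|\le e^{\Lambda/r}-1\le2\Lambda/r$. Also $|D|\le Lr+|\xi|$, where the noise $\xi$ is conditionally centered and sub-Gaussian with parameter $2\sigma^2$. Using $\mathbb Ee^{\xi^2/(8\sigma^2)}\le\sqrt2$ when $\sigma>0$, we get
$$\mathbb E_t\exp\big(\|\hat g^t\|_\infty^2/\Gamma^2\big)\le e^{1/8}\sqrt2\le2.\tag{6}$$

**Step 3: Regret.** Fix $y\in\mathcal Z$. The projected gradient inequality (Zinkevich, 2003) gives
$$\sum_{t\le T}\langle\hat g^t,z^t-y\rangle\le\frac{dN^2}{2\eta}+\frac{\eta d}2\sum_{t\le T}\|\hat g^t\|_\infty^2.$$
By (6) and Markov's inequality, with probability at least $1-\delta/2$ the last sum is at most $\Gamma^2(T\log2+\log(2/\delta))\le2T\Gamma^2$. On that event the right side is at most $2dN\Gamma\sqrt T$.

By (6), the martingale differences $\langle\mathbb E_t\hat g^t-\hat g^t,z^t-y\rangle$ are conditionally sub-Gaussian with parameter $C(dN\Gamma)^2$. Their sum is therefore at most $CdN\Gamma\sqrt{T\log(2/\delta)}$ with probability at least $1-\delta/2$.

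Together with (5) and the choice of $T$, this shows that, with probability at least $1-\delta$,
$$\frac1T\sum_{t\le T}\langle G(z^t),z^t-y\rangle\le L+\epsilon/2.$$
Theorem 1 and convexity then give $\bar h(\bar z)\le\bar h(y)+\Delta+L+\epsilon/2$.

**Step 4: Returning to $f$.** Let $x^*$ minimize $f$, and let $y$ be the projection of $x^*-r\mathbf 1$ onto $\mathcal Z$. Then $y$ is integral and $h(y)\le f^*+L(b+2r)$. Since $\mathbb EW=0$, Jensen's inequality and Lemma 2 give
$$f(\hat x)\le h(\mathrm{rd}(\bar z))\le\bar h(\bar z)+L/2.$$
Hence
$$f(\hat x)-f^*\le\Delta+L(b+2r+2)+\epsilon/2.$$
We have $Lr\le\epsilon/8+L(\Lambda+1)$. Each of $b$, $\lambda$, $\Lambda$ and $\lambda\sqrt{N/b}$ is $O(N^{1/3}\lambda^{2/3})$. Thus the error is at most $\epsilon_0+\epsilon$.

The algorithm makes $2T$ evaluations, and $\Gamma\le8\Lambda L(1+8\sigma/\epsilon)$. This gives the stated complexity. $\square$

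## D Proofs in Section 4

### D.1 An approximately convex oracle

Fix $1\le M\le d$ and let $r:=\lceil\sqrt{6M\lambda}\rceil$. If $N\le2r+4$, every point has the required accuracy. Otherwise let $Q:=[r+2,N-r-2]^d$.

Let $u\in[2,N-2]^d$, and let $p$ be a subgradient of $\bar f$ at $u$. On $u+[-1,1]^d$ we have $\bar f\le f(\mathrm{rd}(u))+2L$. Lemma 2 therefore gives $\|p\|_1\le3L$. The supremum of all these tangent planes is a convex $3L$-Lipschitz function $\tilde f$ on $\mathbb R^d$ that equals $\bar f$ on $[2,N-2]^d$.

Let $S_k$ be a sum of $k$ independent uniform vectors in $\{\pm1\}^d$, so that $\mathbb E\|S_k\|_\infty\le\sqrt{2k\lambda}$. Let $J$ be uniform on $\{0,\dots,M-1\}$. Let $R(z)$ round the coordinates of $z$ independently and without bias to adjacent integers. Define
$$h(z):=\mathbb E\tilde f(z+S_J),\qquad H(z):=\mathbb E\tilde f(R(z)+S_J).$$

The vector $R(z)-z$ has independent centered coordinates in $[-1,1]$. Rounding them further to $\pm1$ without bias produces a uniform sign vector. Two applications of Jensen's inequality, followed by telescoping, give
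$$h(z)\le H(z)\le\mathbb E\tilde f(z+S_{J+1})=h(z)+\frac{\mathbb E\tilde f(z+S_M)-\tilde f(z)}M\le h(z)+3L\sqrt{2\lambda/M}.$$

To estimate $H(z)$ for $z\in Q$, evaluate $f$ at the projection of $R(z)+S_J$ onto $[2,N-2]^d$. The projection moves the point by at most $d$, and only when $\|S_J\|_\infty>r$. That event has probability at most $2de^{-3\lambda}$, so the bias is at most $L/d$. Averaging $\mathrm{poly}(d,\sigma/L)\log(1/\delta')$ samples gives sampling error at most $L/d$, except with probability $\delta'$.

Divide $Q$ into cells of side $1/d$. Estimate $H$ at the center of a cell on the first visit, and use that estimate throughout the cell. If failed estimates are replaced by their means, this defines a fixed function $\hat H$ with
$$\sup_Q|\hat H-h|\le\eta:=8L\sqrt{\lambda/M}.\tag{7}$$
A procedure making at most $k$ queries sees exactly $\hat H$, except with probability $k\delta'$. We take $\delta'=1/(20k)$.

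Finally, Lemma 2 and Jensen's inequality give the first bound below, and projecting a minimizer of $f$ onto $Q$ gives the second:
$$f(\mathrm{rd}(z))\le h(z)+L/2,\qquad \min_Qh\le f^*+CL\sqrt{M\lambda}.$$
It therefore suffices to find a $CL\sqrt{M\lambda}$-minimizer of $h$ with probability at least $1/2$. We then repeat $\lceil\log_2(2/\delta)\rceil$ times, estimate $f$ at all the rounded outputs to within $L$ with total failure probability $\delta/2$, and return the best.

### D.2 Proof of Theorem 3

Take $M=d$ and apply Lemma 4 to (7). The expected excess value of $h$ is at most $Cd\eta\le CL\sqrt{d\lambda}$. Markov's inequality and Appendix D.1 complete the proof. $\square$

### D.3 Proof of Theorem 4

Set
$$\theta:=L\sqrt{M\lambda}/d,\qquad \beta:=\eta/\theta=8d/M,\qquad A:=3L/\theta,\qquad a:=(Ad)^{-2}.$$
Let $\pi\propto e^{-\hat H/\theta}$ and $\pi_0\propto e^{-h/\theta}$ on $Q$. Their density ratio lies in $[e^{-2\beta},e^{2\beta}]$.

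**A sample suffices.** Contracting $Q$ by one half toward a minimizer of $h$ shows that $\mathbb E_{\pi_0}e^{(h-\min h)/(2\theta)}\le2^d$. Hence
$$\pi\big[h-\min h>\theta(2d+4\beta+6)\big]\le e^{-3}.$$
The threshold in this event is $O(L\sqrt{M\lambda})$.

**Mixing.** A log-concave measure on $Q$ has Poincaré constant at most $CdN^2$ (Kannan et al., 1995). By the density comparison, $\pi$ has Poincaré constant at most $P:=Ce^{4\beta}dN^2$.

Consider the chain that draws $y\sim\mathcal N(z,aI)$ and then resamples $z$ from the density proportional to $\pi(z)e^{-\|z-y\|_2^2/(2a)}$. For a square-integrable $\phi(y)$, put $\psi(z):=\mathbb E[\phi(y)\mid z]$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives $\|\nabla\psi(z)\|_2^2\le\operatorname{Var}(\phi\mid z)/a$. Thus, in stationarity,
$$\operatorname{Var}\psi\le(P/a)(\operatorname{Var}\phi-\operatorname{Var}\psi).$$
The transition operator is this conditional expectation composed with its adjoint. Its norm on centered functions is therefore at most $(1+a/P)^{-1}$.

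The uniform distribution has density at most $e^{2\beta+AN}$ relative to $\pi$. Starting from it, $e^{4\beta}\mathrm{poly}(d,N)$ steps bring the chain within total variation distance $1/20$ of $\pi$.

**Implementing a step.** Let $z_0$ be the projection of $y$ onto $Q$. Propose $z$ from the product density on $Q$ proportional to
$$\exp\big(-\|z-y\|_2^2/(2a)+A\|z-z_0\|_1\big).$$
Accept it with probability
$$\exp\big(-[\hat H(z)-\hat H(z_0)]/\theta-2\beta-A\|z-z_0\|_1\big).$$
By (7), this number lies between $e^{-4\beta-2A\|z-z_0\|_1}$ and $1$. An accepted proposal has the required law.

Let $\mathbb E_0$ refer to $\mathcal N(y,aI)$ conditioned on $Q$. Under this law, $|z_i-z_{0,i}|$ is stochastically dominated by $\sqrt a|Z|$, because the ratio of their densities is nonincreasing. Therefore
$$\mathbb E_0e^{A\|z-z_0\|_1}\le(\mathbb Ee^{|Z|/d})^d\le2\sqrt e.$$
The overall acceptance probability is at least
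$$e^{-4\beta}\,\frac{\mathbb E_0e^{-A\|z-z_0\|_1}}{\mathbb E_0e^{A\|z-z_0\|_1}}\ge e^{-4\beta}/11.$$

The expected number of queries is thus at most $e^{8\beta}\mathrm{poly}(d,N)$. Stop after twenty times this bound. The total failure probability is below $1/2$, and Appendix D.1 completes the proof. $\square$

## E Proofs in Section 5

### E.1 Proof of Theorem 5

By scaling, assume $L=1$. Translate the grid $\mathcal X$ by an integer vector so that it contains $\{-m,\dots,m\}^d$. Note that $s\ge3$.

We use $2d$ signed coordinates: for $j=(i,\pm)$, write $x_j:=\pm x_i$. The symbol $\operatorname{Av}$ denotes the average over these $2d$ indices.

**Step 1: The base function.** Let $\phi(u):=B\,\mathbb E(u+sZ)_+$. Then
$$\phi'(u)=B\Phi(u/s),\qquad \phi''(u)=\frac Bs\varphi(u/s),\qquad \phi(u)-u\phi'(u)=s^2\phi''(u).\tag{8}$$
Define
$$f_0(x):=\min_{t\in\mathbb R}\big\{t+\operatorname{Av}\phi(x_j-t)\big\}.$$
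The unique minimizer $t=t(x)$ satisfies $\operatorname{Av}\phi'(u_j)=1$, where $u_j:=x_j-t$. The function $f_0$ is convex and even, so
$$f_0(x)\ge f_0(0)\ge t(0)=s\,\Phi^{-1}(1-1/B).\tag{9}$$

We will use the moment bound
$$\operatorname{Av}\big[(|u_j|+1)\phi''(u_j)\big]\le8\log B.\tag{10}$$
To prove it, put $z_0:=\sqrt{2\log B}\ge1$ and consider three ranges.

- For $z\ge0$, both $\varphi(z)$ and $z\varphi(z)$ are at most $\Phi(z)$.
- For $-z_0\le z<0$, the Mills ratio bound gives $\varphi(z)\le(1+|z|)\Phi(z)\le2z_0\Phi(z)$.
- For $z<-z_0$, we have $\varphi(z)\le|z|\varphi(z)\le z_0/B$.

Since $\operatorname{Av}\Phi(u_j/s)=1/B$, these bounds give $\operatorname{Av}[|u_j|\phi''(u_j)]\le3z_0^2$ and $\operatorname{Av}\phi''(u_j)\le3z_0/s\le z_0^2$. This proves (10).

**Step 2: Curvature at the grid scale.** Define
$$\psi(u):=\phi''(|u|+1)=e^{-(|u|+1/2)/s^2}\phi''(u),\qquad \Psi(u):=\int_{-\infty}^u\psi.$$
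We have $\phi''\ge\psi(u)$ on $[u-1,u+1]$. Consequently,
$$0\le\psi,\Psi\le\phi'\le B,\qquad s^2(\phi''(u)-\psi(u))\le(|u|+\tfrac12)\phi''(u).\tag{11}$$
Moreover, for $u\ne0$,
$$|\psi'(u)|=\frac{|u|+1}{s^2}\psi(u)\le\Big(\frac1e+\frac1{2s^2}\Big)\phi''(u)\le\tfrac12\phi''(u).$$

Let $D(u',u):=\phi(u')-\phi(u)-\phi'(u)(u'-u)$. Let $\chi(a):=a^2/2$ for $0\le a\le1$ and $\chi(a):=a-1/2$ for $a\ge1$. The ratio $\chi(a)/a$ is nondecreasing. Taylor's formula gives
$$D(u',u)\ge\psi(u)\chi(|u'-u|),\tag{12}$$
$$|\Psi(u')-\Psi(u)-\psi(u)(u'-u)|\le\tfrac12D(u',u).\tag{13}$$

**Step 3: Typical points.** Draw $\nu$ uniformly from $\{\pm1\}^d$, and let $\zeta:=\kappa^3/(4s)$. Call $x\in\mathcal X$ *typical* if
$$\big|\operatorname{Av}[\nu_jw(u_j)]\big|\le\zeta\qquad\text{for each }w\in\{\phi',\psi,\Psi\}.$$
By (11), each such $w$ satisfies $\operatorname{Av}w(u_j)^2\le B$. The average above is therefore a Rademacher sum whose squared coefficients total at most $B/(2d)$. For each fixed $x$, Hoeffding's inequality gives
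$$\mathbb P_\nu[x\text{ is not typical}]\le6e^{-d\zeta^2/B}\le p_0:=6\exp\Big(-\frac{\kappa^6d}{8mB}\Big).\tag{14}$$

**Step 4: Tilted tangent planes.** Let
$$\gamma:=\frac{(1-\kappa)^2}{2(1+\kappa)},\qquad\text{so that}\qquad m\gamma(1-\kappa^2)=s^2.$$
For a typical $x$, put $H:=\operatorname{Av}\psi(u_j)$ and define weights as follows.

- If $H<\kappa/s$, let $p_j:=\phi'(u_j)$.
- If $H\ge\kappa/s$, let $\bar\nu:=\operatorname{Av}[\nu_j\psi(u_j)]/H$ and $p_j:=\phi'(u_j)-\gamma(\nu_j-\bar\nu)\psi(u_j)$.

In the second case, $|\bar\nu|\le\kappa^2/4$. In both cases,
$$|p_j-\phi'(u_j)|\le\psi(u_j)/2,\qquad p_j\ge0,\qquad \operatorname{Av}p_j=1.$$
Hence the affine function
$$\ell_x(y):=f_0(x)+\operatorname{Av}[p_j(y_j-x_j)]$$
is $1$-Lipschitz in $\ell_\infty$. Define $f_\nu:=\max_{x\text{ typical}}\ell_x$, or $f_\nu:=0$ if no point is typical. This function satisfies Assumptions 1 and 3.

**Step 5: $f_\nu=f_0$ at every typical point.** Since $\ell_x(x)=f_0(x)$, it suffices to prove $\ell_x(x')\le f_0(x')$ for all typical $x,x'$. Write $t'$ and $u'_j$ for the quantities associated with $x'$, and set
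$$h_j:=u_j'-u_j,\qquad \mathcal D:=\operatorname{Av}D(u'_j,u_j)\ge0.$$
Because $\operatorname{Av}\phi'(u_j)=1$,
$$f_0(x')-f_0(x)-\operatorname{Av}[\phi'(u_j)(x'_j-x_j)]=\mathcal D.$$
This settles the case $H<\kappa/s$. Otherwise $f_0(x')-\ell_x(x')=\mathcal D+\gamma E$, where
$$E:=\operatorname{Av}\big[(\nu_j-\bar\nu)\psi(u_j)(x'_j-x_j)\big].$$
By the definition of $\bar\nu$, subtracting a common constant from all the differences $x_j'-x_j$ does not change $E$. We show that $\gamma|E|\le\mathcal D$.

*Case 1: $t'-t$ is within $\kappa$ of an integer $k$.* The numbers $k_j:=x'_j-x_j-k$ are integers, so $|h_j|\ge(1-\kappa)|k_j|$. By (12),
$$\mathcal D\ge\frac{(1-\kappa)^2}2\operatorname{Av}[\psi(u_j)|k_j|]\ge\frac{(1-\kappa)^2}{2(1+\kappa)}|E|=\gamma|E|.$$

*Case 2: $t'-t$ is farther than $\kappa$ from every integer.* Then $|h_j|\ge\kappa$ for every $j$. By (12),
$$\mathcal D\ge\kappa^2H/2\ge2\zeta,\qquad \mathcal D\ge\frac\kappa2\operatorname{Av}[\psi(u_j)|h_j|].$$
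Since both points are typical, (13) gives $|\operatorname{Av}[\nu_j\psi(u_j)h_j]|\le2\zeta+\mathcal D/2$. Therefore
$$|E|\le2\zeta+\frac{\mathcal D}2+|\bar\nu|\frac{2\mathcal D}\kappa\le2\mathcal D.$$
The claim follows because $\gamma\le1/2$.

**Step 6: The hidden point.** Let $y:=m\nu\in\mathcal X$ and fix a typical $x$. By (8), (11) and (10),
$$\begin{aligned}f_0(x)-\operatorname{Av}[p_jx_j]&=s^2\operatorname{Av}\phi''(u_j)+\operatorname{Av}[(\phi'(u_j)-p_j)u_j]\\&\le s^2H+\tfrac32\operatorname{Av}[(|u_j|+1)\phi''(u_j)]\\&\le s^2H+12\log B.\end{aligned}$$
It remains to add $m\operatorname{Av}[p_j\nu_j]$.

If $H<\kappa/s$, this term is at most $m\zeta$, and $s^2H\le\kappa s$. If $H\ge\kappa/s$, it is at most
$$m\zeta-m\gamma H(1-\bar\nu^2)\le m\zeta-s^2H.$$
Since $m\zeta\le\kappa s$, both cases give $\ell_x(y)\le2\kappa s+12\log B$. The same bound therefore holds for $f_\nu(y)$.

By (9), Step 5 and the hypothesis on $\epsilon$, no typical point is $\epsilon$-optimal for $f_\nu$.

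**Step 7: Indistinguishability.** Consider an $(\epsilon,1/4)$-PAC algorithm with worst-case expected cost at most $T$. Run it on exact values of $f_0$, stopping it if it asks for more than $4T$ evaluations. Its queries and its output, if any, are independent of $\nu$. By (14), they are all typical with probability at least $1-(4T+1)p_0$.

On this event, the run on $f_\nu$ with the same random seed is identical up to that point. That run therefore either exceeds $4T$ evaluations or returns a point that is not $\epsilon$-optimal. Each outcome has probability at most $1/4$. Hence $(4T+1)p_0\ge1/2$, which is the stated bound. $\square$

### E.2 Proofs of the corollaries

*Corollary 1.* Take $\kappa=1/10$, so that $s\ge0.6\sqrt m$. Choose an absolute constant $B_0$ such that $\Phi^{-1}(1-1/B)-0.2\ge\sqrt{\log B}$ for all $B\ge B_0$. If also $\log B\le m/1600$, the bracket in Theorem 5 is at least $0.3\sqrt{m\log B}$.

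Put $A:=16\epsilon^2/L^2$ and choose
$$m:=\min\{\lceil A\rceil,\lfloor N/2\rfloor\},\qquad \log B:=\max\{\log B_0,A/m\}.$$
For suitable constants, the assumption $CL\le\epsilon\le cLN$ ensures $m\ge25$ and $\log B\le m/1600$. The bracket is then at least $1.2\epsilon/L$, so Theorem 5 applies. Finally, $mB\le CAe^{3A/N}$, which gives the claim. $\square$

*Corollary 2.* Since $N/\log d\to\infty$, we have $\epsilon_0=(1+o(1))\epsilon_\star$. Theorem 2 with $\epsilon=a\epsilon_\star/2$ gives the upper bound.

For the lower bound, take $m=\lfloor N/2\rfloor$ and $B=d^{1-a}$. Fix $\kappa$ small enough that $(1-\kappa)^3>1-a$. Since $\Phi^{-1}(1-1/B)\sim\sqrt{2\log B}$ and $\log B=o(\sqrt{N\log d})$, the accuracy limit in Theorem 5 is
$$(1+o(1))\sqrt{(1-\kappa)^3(1-a)}\;\epsilon_\star,$$
which exceeds $(1-a)\epsilon_\star$ for large $d$. The exponent is $\kappa^6d^a/(8m)=d^{a-o(1)}$. $\square$

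The remaining rows of Table 1 follow from the trivial upper bound $LN$, Theorems 2 and 3, and Corollary 1. Apply the corollary with $\epsilon=c'LN$, $\epsilon=c'L\sqrt{N\log d}$ and $\epsilon=o(L\sqrt{d/\log d})$, respectively, where $c'$ is a sufficiently small constant.
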